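# A COUNTING PROOF OF THE SHARP BOUNDS IDENTIFIED BY A POOLED AUC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exact pooled AUC, together with the labels and strata of an evaluation, confines the AUC's within-stratum permutation mean to an interval. The main theorem of Anonymous (2026) says that a Lagrangian dual gives both endpoints and that computable rankings attain them. Its two existing proofs use either the superdifferential of the dual or the edge structure of the permutohedron. We prove the full theorem by counting pairs. If the AUC calls for $K$ concordant pairs, cut the list of positive-minus-negative weight differences after its $K$ smallest entries, shift the positives' weights by the cut, and sort. With a fixed tie-breaking rule, this one ranking is feasible, optimal and equal in value to the dual. The argument needs no convexity, no polyhedral theory and no path between rankings. It also covers tied scores and gives the endpoints in closed form.

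## 1 INTRODUCTION

Suppose an evaluation publishes its labels, its strata and one pooled AUC, but no scores. A natural baseline for that AUC is its mean $\nu$ when labels are shuffled inside each stratum. This baseline depends on the hidden ranking, so a reader can in general only bound it. Anonymous (2026, Theorem 1) gives the best possible bounds. Mathematically, the task is to minimise or maximise a weighted sum of ranks $\sum_i w_iR_i$ over rankings in which exactly $K$ positive–negative pairs have the positive on top.

A small case shows how to do this directly. Take two positives with weights $1$ and $5$, and two negatives with weights $2$ and $3$. The four positive-minus-negative differences are $-2,-1,2,3$. Subtract a number $\theta$ from both positive weights and sort, smallest on top. A positive then lies above a negative exactly when their difference is less than $\theta$. To obtain $K=3$, choose $\theta=2.5$. Sorting minimises the shifted objective, and the shift changes the objective by the same amount on all rankings with $K=3$. The sorted ranking is therefore optimal among them.

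The general proof is this example plus a rule for separating equal differences.

**Contributions.** (i) We give a self-contained proof of the attainment theorem for all real weights, all binary labellings containing both classes, and all feasible integer rank sums (Theorem 1). (ii) We recover the known extension to tied scores by placing the cut on a difference (Corollary 1). (iii) We express the endpoints as partial sums of the sorted differences, which removes the numerical search for a multiplier (Corollary 2).

## 2 RELATED WORK

**Existing proofs.** The problem, the dual, Theorem 1 and Corollary 1 are due to Anonymous (2026), who also notes that the weights may be arbitrary. That paper contains the only two proofs we know. Its Appendix A maximises the concave dual, computes the superdifferential there, and rearranges tied items one step at a time until the rank sum is correct. Its Appendix B uses the description of the permutohedron's edges (Ziegler, 1995) to show that the relevant hyperplane section has only permutations as vertices. Section 6 compares these proofs with ours.

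**Shifts and pairwise differences.** When one sample is shifted against another, the statistic of Mann & Whitney (1947) counts the pairwise differences on one side of the shift. This classical fact underlies the estimator of Hodges & Lehmann (1963) and the associated confidence intervals (Rice, 2007, Chapter 11). Up to sign, scale and an affine term, the dual below is the Wilcoxon dispersion of Jaeckel (1972) for two samples. Joachims (2005) also shifts the two classes and sorts, to solve an unconstrained ranking problem arising in ROC-area training. Our step is to treat the weights as the two samples and invert the Mann–Whitney count at the reported AUC.

**Other borrowed tools.** Expanding a weighted rank sum over pairs is standard; see, for example, Ailon et al. (2013, Section 3). It gives the case of the rearrangement inequality (Hardy et al., 1934) that we need. Lexicographic tie-breaking is the device used against degeneracy by Dantzig et al. (1955). That a feasible minimiser of a Lagrangian is optimal is the principle of Everett (1963). These references assign credit; everything used is proved below.

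## 3 PROBLEM SETUP: RANKS AS COUNTS OF PAIRS

Items $1,\dots,n$ have labels $y_i\in\{0,1\}$ and real weights $w_i$. Both labels are assumed to occur. A *ranking* $R$ is a permutation of $(1,\dots,n)$, and $i$ is *above* $j$ if $R_i>R_j$. A positive–negative pair is *concordant* if its positive is above its negative.

| symbol | meaning |
|---|---|
| $P,\ N$ | the positive and the negative items, $n_+$ and $n_-$ in number |
| $M$ | $n_+n_-$, the number of positive–negative pairs |
| $S_{\min},\ S_{\max}$ | $n_+(n_++1)/2$ and $S_{\min}+M$ |
| $S$ | the prescribed value of $y^\top R$ |
| $K$ | $S-S_{\min}$ |

An item's rank is one plus the number of items below it. Hence, for every $c\in\mathbb R^n$,

$$c^\top R=\sum_i c_i+\sum_{i<j}c_{\,\mathrm{top}(i,j)},\tag{1}$$

where $\mathrm{top}(i,j)$ is whichever of $i$ and $j$ is above the other. We use two consequences.

**(a)** $y^\top R=S_{\min}+\#\{\text{concordant pairs}\}$. This is (1) with $c=y$, since $n_++\binom{n_+}{2}=S_{\min}$.

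**(b)** Any ranking sorted by $c$, smallest on top, minimises $c^\top R$. Indeed, each pair then contributes $\min(c_i,c_j)$ to (1).

By (a), the pooled AUC is $(y^\top R-S_{\min})/M$, so an exact report fixes $S$ and $K$. In the application the items fall into $B$ strata. Stratum $b$ has $n_{+,b}$ positives, $n_{-,b}$ negatives and positive fraction $p_b$. The *stratum weights* are $w_i=p_b$ for $i$ in stratum $b$. A uniform shuffle within strata gives the label of item $i$ mean $w_i$, so the mean of the shuffled AUC is

$$\nu=\frac{w^\top R-S_{\min}}{M}.\tag{2}$$

## 4 IDENTIFICATION RESULTS

**The dual bound.** Call $R$ *feasible* if $y^\top R=S$. With extrema taken over all rankings, define

$$D(\theta)=\min_R\,(w-\theta y)^\top R+\theta S,\qquad \bar D(\theta)=\max_R\,(w-\theta y)^\top R+\theta S.$$

For feasible $R$ the terms in $\theta$ cancel, so

$$D(\theta)\le w^\top R\le\bar D(\theta)\qquad\text{for every real }\theta.\tag{3}$$

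**Theorem 1 (attainment; Anonymous, 2026).** Let $w\in\mathbb R^n$ and $y\in\{0,1\}^n$ with $n_+n_->0$, and let $S$ be an integer in $[S_{\min},S_{\max}]$. Then

$$\min_{y^\top R=S}w^\top R=\max_\theta D(\theta),\qquad \max_{y^\top R=S}w^\top R=\min_\theta\bar D(\theta).$$

All four extrema are attained, and optimal rankings are computable. In particular, for the stratum weights, the least and greatest values of $\nu$ over feasible rankings are $(\max_\theta D(\theta)-S_{\min})/M$ and $(\min_\theta\bar D(\theta)-S_{\min})/M$.

*Proof.* Give each positive $i$ the key $v_i=(w_i,\,ni)$ and each negative $j$ the key $v_j=(w_j,\,j)$. Keys are subtracted coordinatewise and compared lexicographically, so the second coordinate only breaks ties.

*Cut.* The $M$ differences $v_i-v_j$, for $i\in P$ and $j\in N$, are distinct because the integers $ni-j$ are. So some point $z=(\theta^*,\tau)$ is greater than exactly $K$ of them and less than the rest. Take the $K$-th smallest plus $(0,\frac12)$, or the smallest minus $(0,\frac12)$ if $K=0$.

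*Sort.* The shifted keys $v_i-y_iz$ are distinct, since keys within a class differ and $z$ is none of the differences. Let $R^*$ sort the items by shifted key, smallest on top. A positive $i$ is above a negative $j$ exactly when $v_i-v_j<z$. Thus $K$ pairs are concordant, and $R^*$ is feasible by (a). The first coordinates of the shifted keys form the vector $w-\theta^*y$, so (b) gives

$$D(\theta^*)=(w-\theta^*y)^\top R^*+\theta^*S=w^\top R^*.$$

By (3), $R^*$ is a constrained minimiser and $\theta^*$ maximises $D$.

For the maximum, replace $w$ by $-w$, which turns $D(\theta)$ into $-\bar D(-\theta)$. The statement about $\nu$ follows from (2). □

**Tied scores.** A score with ties induces a weak ordering. Its *midrank* $R_i$ is one, plus the number of items below $i$, plus half the number of other items tied with $i$. The rank sum may now be a half-integer. The same construction handles this case when $z$ is one of the differences.

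**Corollary 1 (tied scores; Anonymous, 2026).** For $w,y$ as in Theorem 1 and every $S\in\frac12\mathbb Z\cap[S_{\min},S_{\max}]$, both equalities of the theorem hold with the constrained extrema taken over midrank vectors. Each is attained with no ties if $S$ is an integer, and with exactly one tied pair otherwise (proof in Appendix A).

**The endpoints.** List the numbers $w_i-w_j$, for $i\in P$ and $j\in N$, with multiplicity as $d_1\le\dots\le d_M$. The multiplier in the proof is $\theta^*=d_{\max(K,1)}$, the quantile of this list at the reported AUC. Put

$$C=\sum_iw_i+\sum_{i<j,\ y_i=y_j}\min(w_i,w_j)+n_+\sum_{j\in N}w_j.$$

**Corollary 2 (closed form).** Under the hypotheses of Theorem 1,

$$\min_{y^\top R=S}w^\top R=C+d_1+\dots+d_K.\tag{4}$$

For the stratum weights, the sharp endpoints for $\nu$ at AUC $K/M$ are

$$L(K)=\frac{C-S_{\min}+d_1+\dots+d_K}{M}\qquad\text{and}\qquad 1-L(M-K).\tag{5}$$

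With ties allowed, the formulas also hold at half-integer $K$, reading the partial sum as $d_1+\dots+d_{K-1/2}+\frac12d_{K+1/2}$ (proof in Appendix A).

**Computation.** As written, the proof sorts $M$ differences and then $n$ keys. For the stratum weights the differences need not be listed individually. The endpoints take $O(B^2\log B)$ exact arithmetic operations and comparisons from the counts, and the rankings of Theorem 1 take a further $O(n\log n)$ (Appendix A).

**Printed precision.** A rounded AUC permits a range of values of $K$. Let $K_0$ be the number of negative $d_k$. By (5), $L$ decreases up to $K_0$ and is non-decreasing afterwards. Over any nonempty permitted range, the lower endpoint therefore occurs at the permitted $K$ nearest $K_0$. The upper endpoint occurs at the one nearest $M-K_0$.

## 5 A WORKED EXAMPLE

We apply the construction to the eight-item design of Anonymous (2026), where most differences coincide. The first stratum holds positives $1,2,3$ and negative $4$, each of weight $\frac34$. The second holds positive $5$ and negatives $6,7,8$, each of weight $\frac14$. Then $M=16$, $S_{\min}=10$ and $C=14.5$. The differences are $-\frac12$ once, $0$ six times and $\frac12$ nine times.

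**The ranking.** An AUC of $0.875$ means $K=14$. The nine key differences with first coordinate $\frac12$ have second coordinates $0,1,2,8,9,10,16,17,18$. The fourteenth difference overall is the seventh of these, so $z=(\frac12,16.5)$. Sorting the shifted keys gives, from the top,

$$5,\ 1,\ 2,\ 6,\ 7,\ 3,\ 8,\ 4.$$

The positives hold ranks $8,7,6,3$, which sum to $24=S_{\min}+K$. The objective is $\frac34\cdot17+\frac14\cdot19=17.5$, and (4) gives the same value, $14.5-\frac12+\frac72$.

**The intervals.** Formula (5) gives $[0.46875,\,0.75]$ at AUC $0.875$ and $[0.53125,\,0.71875]$ at AUC $1$. Both agree with the intervals reported in that paper.

## 6 DISCUSSION

**What the proof removes.** All three proofs must produce a ranking that has the right rank sum and meets the dual value. They differ in what this requires.

| task | Anonymous (2026), Appendix A | Anonymous (2026), Appendix B | this paper |
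|---|---|---|---|
| obtain a multiplier | concavity and limiting slopes of $D$ | linear programming duality | take the $K$-th difference |
| obtain a permutation with rank sum $S$ | superdifferential formula, optimality condition, stepwise moves in tie classes | edges of the permutohedron, vertices of a hyperplane section | count the differences below the cut |
| allow tied scores | average two neighbouring minimisers | midpoints of edges | cut at a difference |

The polyhedral argument is short on the page because it takes the edge description as known. It also needs strong duality to equate the linear programme's value with $\max_\theta D(\theta)$. The superdifferential argument first finds a multiplier and then searches that multiplier's minimisers for a feasible one. Here the ranking is feasible by construction, and the only supporting fact is identity (1).

**Scope.** As in the original theorem, sharpness concerns the endpoints; values between them may be unattainable. The AUC is the Mann–Whitney statistic, with half credit for ties. We do not treat that paper's separate results on within-stratum AUC.

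## 7 CONCLUSION

An exact pooled AUC specifies how many positive–negative pairs are concordant. The cheapest choice is the pairs with the smallest weight differences, and a single shift and sort realises that choice. This gives the attaining ranking, the optimal multiplier and the value of the bound together.

## REPRODUCIBILITY STATEMENT

No result relies on data or software. The calculations in Section 5 can be checked by hand.

## A PROOFS OF THE COROLLARIES AND OPERATION COUNTS

**Corollary 1, proof.** Identity (1) holds for midranks if a tied pair contributes $(c_i+c_j)/2$. So (a) holds with each tied positive–negative pair counted as one half. Every pair still contributes between $\min(c_i,c_j)$ and $\max(c_i,c_j)$. Admitting ties therefore changes neither $D$ nor $\bar D$, and (3) holds for feasible midrank vectors. For integer $S$, the rankings of Theorem 1 thus remain optimal.

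For half-integer $S$, let $z=(\theta^*,\tau)$ be the $(K+\frac12)$-th smallest key difference. Let $R^*$ be the midrank vector of the shifted keys $v_i-y_iz$, smallest on top. Exactly $K-\frac12$ pairs are concordant. Exactly one pair is tied, namely the positive–negative pair whose difference is $z$. Hence $R^*$ is feasible.

Put $c=w-\theta^*y$. The two tied items have equal entries in $c$, so every pair contributes $\min(c_i,c_j)$ to (1). Thus $w^\top R^*=D(\theta^*)$, and (3) gives optimality. The maximum follows by negating $w$. □

**Corollary 2, proof.** Evaluate (1) at $c=w$ and $R=R^*$. Two items with the same label receive the same shift, so their pair contributes $\min(w_i,w_j)$. A pair with $i\in P$ and $j\in N$ contributes $w_j$, plus $w_i-w_j$ if it is concordant. The concordant pairs have the $K$ smallest key differences, whose first coordinates are $d_1,\dots,d_K$. This proves (4). At half-integer $K$ there are $K-\frac12$ concordant pairs, and the tied pair adds $\frac12d_{K+1/2}$.

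Equation (2) now gives the lower endpoint in (5). For the upper endpoint, reverse the order by $R_i\mapsto n+1-R_i$. This sends $K$ to $M-K$. It also sends $\nu$ to $1-\nu$, because the stratum weights sum to $n_+$ and $(n+1)n_+=2S_{\min}+M$. □

**Operation counts.** For the stratum weights, each ordered pair of strata $(a,b)$ supplies the difference $p_a-p_b$ with multiplicity $n_{+,a}n_{-,b}$. Sorting these $B^2$ entries and accumulating their multiplicities gives $\theta^*$ and the partial sums in (5) in $O(B^2\log B)$ operations. Grouping terms by pairs of strata gives $C$ in $O(B^2)$.

To build $R^*$ at integer $K$, it remains to find $\tau$. Sort the positive keys and the negative keys once each. For any half-integer $\tau$, one merge of the shifted positive list with the negative list counts the key differences below $(\theta^*,\tau)$ in $O(n)$ operations. This count is non-decreasing in $\tau$. Since $0\le ni-j<n^2$, the proof of Theorem 1 shows that it equals $K$ at some half-integer in $[-\frac12,\,n^2-\frac12]$. Bisection finds such a $\tau$ in $O(\log n)$ merges, and the merge at that value is $R^*$. The maximising ranking is obtained in the same way from $-w$.
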